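# Three Items or Four: The Limits of Bounded-Width Serializability Checking

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoshino et al. decide serializability of a history with $n$ transactions and $d$ data items in time $O(n^{k+1}d)$ when the reads-from order has fixed width $k$. We study how far the dependence on $k$ can be reduced in their model, in which the version function is given and there is no session order. For $d\le 3$ it disappears: time $O(n^5)$ suffices at any width. For every fixed $d$, time $2^k n^{O(1)}$ and polynomial space suffice. For every fixed $d\ge4$, time $2^{o(k)}n^{O(1)}$, with an effective $o(k)$, is achievable if and only if $\mathrm{FPT}=\mathrm{W}[1]$. For every fixed $d\ge5$, the infimum of the achievable exponential bases equals that of Set Cover. Both lower bounds hold when each transaction performs one read and one write. If session order is added, the problem is $\mathrm W[2]$-hard in the number of sessions with only four items.

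## 1 Introduction

A history is serializable if its transactions can be run one at a time so that every read returns the version it originally returned. Deciding this property is NP-complete [17], so checkers rely on structural restrictions of their input.

The usual restriction bounds the number of client sessions [3]. Hoshino et al. [11] introduced a different one. They characterize serializability by two conditions, C-rule and V-rule, and measure the *width* $k$ of the order that C-rule forces. This parameter depends only on which transaction reads from which. Their search takes time $O(n^{k+1}d)$ for fixed $k$, so the width appears in the exponent and the number $d$ of data items appears only as a factor.

We show that $d$ governs how much the width matters.

| Data items | Dependence on the width $k$ | Result |
|---|---|---|
| $d\le3$ | None: time $O(n^5)$ | Theorem 9 |
| Any fixed $d$ | Time $2^kn^{O(1)}$ | Theorem 12 |
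| Fixed $d\ge4$ | Time $2^{o(k)}n^{O(1)}$ iff $\mathrm{FPT}=\mathrm W[1]$ | Theorem 19 |
| Fixed $d\ge5$ | Same optimal base as Set Cover | Theorem 20 |

The threshold has a short explanation. Choices accumulate when many independent groups of transactions read one version. Keeping that version available occupies one item. If only two items remain, a group that runs during this period can be compressed to a single point of the serial order, and groups with the same footprint become interchangeable. If three remain, two chains of transactions can chase each other around them and compare arbitrary strings.

The closest earlier results concern intervalizing colored graphs, which is a special case of serializability (Section 7.2). That problem is polynomial for three colors and NP-complete for four [5], so NP-hardness with four items is already implicit in the literature. Our contributions are the following:

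- **Algorithms.** We give a polynomial algorithm for *all* histories over three items. For any fixed number of items, we remove the width from the exponent of $n$.
- **Lower bounds.** We encode string packing in four-item histories of small width. This yields the two equivalences in the table, neither of which assumes a complexity hypothesis.
- **Separation.** Over four items, serializability is fixed-parameter tractable in the reads-from width, while its session-respecting variant is $\mathrm W[2]$-hard in the number of sessions.

Section 2 fixes the model. Sections 3 and 4 give the algorithms. Section 5 constructs the hard histories, and Section 6 derives the equivalences and the separation. Section 7 discusses earlier work, and Section 8 lists what remains open.

## 2 Background

This section recalls the model of [11] and the complexity notions we use.

### 2.1 Histories and CV-Rules

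**Definition 1 (History).** A history $h$ has a set $D$ of $d$ items, a set $T$ of $n$ transactions, and an initial transaction $t_0\notin T$ that writes every item. Each $t\in T$ reads some items and writes some items. For each item $x$ that $t$ reads, the version function names a *source* $\mathit{vf}(x,t)\ne t$ that writes $x$.

A *version* is a pair $(x,t)$ such that $t$ writes $x$. Its *writer* is $t$, and its *readers* are the transactions $t'$ with $\mathit{vf}(x,t')=t$. A *copy transaction* $[x\to y]$ reads only $x$ and writes only $y$.

**Definition 2 (Witness).** A *witness* for $h$ is a total order $\prec$ on $T\cup\{t_0\}$, starting with $t_0$, in which every read $\mathit{vf}(x,t)=t'$ satisfies:

- **C-rule:** $t'\prec t$.
- **V-rule:** no writer of $x$ lies strictly between $t'$ and $t$.

A history is serializable exactly when it has a witness [11].

### 2.2 Width and Cuts

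The *reads-from graph* has an edge from each source to its reader. A cycle rules out serializability and is easy to detect, so we assume the graph is acyclic. The *width* $k$ is the maximum size of a subset of $T$ in which no two members are joined by a directed path.

A *cut* is a set of transactions containing $t_0$. A version is *live* at a cut if its writer is inside the cut and some reader is outside. The cuts of a witness are its nonempty prefixes.

**Lemma 3 (Live versions).** At every cut of a witness, each item has at most one live version.

*Proof.* If two versions of $x$ were live, the later writer would lie between the earlier writer and one of its readers. ∎

The *cut search* starts from $\{t_0\}$. It moves from $S$ to $S\cup\{t\}$, for $t\notin S$, when:

1. all sources of $t$ are in $S$; and
2. for each item $x$ written by $t$, no version of $x$ live at $S$ has a reader outside $S\cup\{t\}$.

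These conditions are C-rule and V-rule checked one transaction at a time. Hence the search reaches $T\cup\{t_0\}$ exactly when $h$ is serializable. By induction, every reached cut contains the sources of its members and has at most one live version per item.

### 2.3 Complexity Notions

Deciding whether a graph has a clique of size $r$ is $\mathrm W[1]$-complete with parameter $r$ [9]. Thus $\mathrm{FPT}=\mathrm W[1]$ means that this can be done on $N$-vertex graphs in time $f(r)N^{O(1)}$ for a computable $f$.

We use the standard effective meaning of subexponential time [10, Chapter 16]. Time $2^{o(k)}n^{O(1)}$ means that one algorithm, given the input and an integer $q\ge1$, runs in time $f(q)\,2^{k/q}n^c$, where $f$ is computable and $c$ is independent of $q$.

*Set Cover* asks whether a universe of $\nu$ elements is the union of at most $\beta$ out of $\mu$ given sets. It is NP-complete [12]. The sizes of the sets are unrestricted throughout.

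## 3 Three Data Items

This section shows that histories over three items need no bound on the width. We split a history until the cut search has only $O(n^3)$ cuts to visit.

### 3.1 Pieces

**Definition 4 (Piece).** A *frontier* is a set $L$ of versions with at most one version per item. Let $G_L$ be the undirected graph on $T\cup\{t_0\}$ that joins the writer of each version outside $L$ to each of its readers. A *piece* of $L$ is a connected component of $G_L$ that contains neither $t_0$ nor the writer of a version in $L$.

No transaction outside a piece $P$ reads from $P$. Each read by a member of $P$ is either *internal*, with its source in $P$, or *external*, returning a version in $L$. The *profile* of $P$ is the pair $(A,W)$, where $A\subseteq L$ is the set of versions it reads externally and $W\subseteq D$ is the set of items it writes.

A piece defines two histories over $D$. The history $h-P$ omits the transactions of $P$. The history $h|P$ keeps only those transactions and erases their external reads.

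**Lemma 5 (Counting cuts).** If every frontier has at most $p$ pieces, the cut search reaches at most $2^p(n+2)^d$ cuts.

*Proof.* Let $S$ be a reached cut and $L$ its set of live versions. Consider an edge of $G_L$. If its reader is in $S$, so is its writer. If its writer is in $S$, so is its reader, since the version is not live. Hence $S$ is a union of components of $G_L$.

The cut contains $t_0$ and the writers of $L$, so it contains every component that is not a piece. It is therefore determined by $L$ and a subset of the pieces of $L$. There are at most $(n+2)^d$ frontiers. ∎

### 3.2 Splitting a History

A member of a piece *touches* $x$ if it writes $x$ or reads $x$ internally. A *hub* is a member that touches every item the piece writes.

**Lemma 6 (Hub).** A piece that writes at most two items has a hub.

*Proof.* This is immediate for zero or one item. Suppose the piece writes $x$ and $y$ and no member touches both. The members touching $x$ form a nonempty proper subset of the piece. Every edge of the piece comes from a version of $x$ or $y$, and both its ends touch that item. So no edge leaves the subset, contradicting connectivity. ∎

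**Example 7.** The lemma fails for three written items. Take the transactions $[u\to c_1]$, $[c_1\to c_2]$, $[c_2\to c_0]$, where the first reads from $t_0$ and each other one reads from its predecessor. They form a piece of the frontier $\{(u,t_0)\}$, and none touches all of $c_0,c_1,c_2$. Section 5 builds on this example.

**Lemma 8 (Splitting).** Let $d\le3$. Suppose seven pieces of one frontier have the same profile, and let $P$ be one of them. Then $h$ is serializable if and only if both $h-P$ and $h|P$ are.

*Proof.* **Necessity.** A witness for $h$ restricts to witnesses for both histories.

**Sufficiency.** Let $(A,W)$ be the common profile. Fix a witness $\prec$ for $h-P$, and order $P$ by a witness for $h|P$. If $A=\emptyset$, append $P$ to $\prec$. Otherwise, we use the other six pieces to find a place for $P$.

*Step 1: one piece runs while all of $A$ is available.* For $v\in A$, let $\ell(v)$ be its last reader under $\prec$. Let $\omega$ be the earliest of the transactions $\ell(v)$, and let $\alpha$ be the latest writer of a version in $A$. Each of the six pieces reads every version in $A$. Each therefore has a member after $\alpha$ and a member at or before $\omega$.

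Say that a cut *splits* a piece if the piece has members on both sides. By connectivity and C-rule, a split piece writes a version that is live at the cut.

A version in $A$ is live at the cut just after $\alpha$, and one is live at the cut just before $\omega$. No piece writes a version in $A$. By Lemma 3, each of these two cuts splits at most two pieces. At most one piece contains $\omega$. Some piece $Q$ among the six avoids all five exceptions, and so lies strictly between $\alpha$ and $\omega$.

*Step 2: this piece has a hub.* For every $v\in A$, all of $Q$ lies between the writer of $v$ and $\ell(v)$. By V-rule, the item of $v$ is not in $W$. Since $A\ne\emptyset$, we have $|W|\le2$. Let $t^*$ be a hub of $Q$.

*Step 3: the items of $W$ are free at the hub.* No version of an item $x\in W$ written outside $Q$ has its writer before $t^*$ and a reader after $t^*$. If $t^*$ writes $x$, such a version would violate V-rule. If $t^*$ reads $x$ internally, two versions of $x$ would be live just before $t^*$.

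*Step 4: insertion.* Remove $Q$ from the order. At the former position of $t^*$, insert a block consisting of $Q$ in its old order, followed by $P$. We check the three kinds of reads.

- **Reads outside the block.** Their sources are also outside, and the relative order of outside transactions is unchanged. The block writes only items of $W$. By Step 3, it separates no read of such an item from its source.
- **Internal reads.** Each of $Q$ and $P$ is contiguous, and its order satisfies both rules.
- **External reads.** Let $v\in A$. Under $\prec$, the hub lies between the writer of $v$ and $\ell(v)$. So that writer precedes the block, and no other writer of the item lies between them. By Step 2, the block does not write the item.

The new order is a witness for $h$. ∎

### 3.3 Main Theorem: Tractability at Any Width

**Theorem 9 (Three items).** Serializability of histories with at most three data items is decidable in time $O(n^5)$.

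*Proof.* Enumerate the $O(n^3)$ frontiers, and compute the pieces and profiles of each in time $O(n)$. If seven pieces of a frontier share a profile, apply Lemma 8 and recurse on both histories. Each split partitions the transactions into two nonempty sets. There are thus fewer than $2n$ calls, and all enumerations together take time $O(n^5)$.

If no split applies, run the cut search. A frontier admits at most $64$ profiles, so it has at most $384$ pieces. By Lemma 5, the search on a history with $n'$ transactions reaches $O(n'^3)$ cuts. Each cut has at most $n'$ candidate successors, and each candidate can be tested and looked up in a trie in time $O(n')$. The sizes $n'$ of the unsplit histories sum to $n$, so these searches also take total time $O(n^5)$. ∎

The constant in this analysis is very large, and we do not claim that the algorithm is practical.

## 4 A Fixed Number of Data Items

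This section removes the width from the exponent of $n$. The idea is to allow transactions to repeat and then exclude repetitions by counting.

### 4.1 Runs

**Definition 10 (Run).** A *state* is a map $\sigma:D\to T\cup\{t_0\}$. A transaction $t\in T$ is *enabled* in $\sigma$ if $\sigma(x)=\mathit{vf}(x,t)$ for every $x$ it reads. Executing $t$ sets $\sigma(x)=t$ for every $x$ it writes. A *run* is a sequence of transactions, with repetitions allowed, each enabled in turn starting from the state $\sigma_0\equiv t_0$.

A *sink* is a transaction of $T$ from which nobody reads. Let $Z$ be the set of sinks and $s=|Z|$. No directed path joins two sinks, so $s\le k$.

**Lemma 11 (Sinks suffice).** A history is serializable if and only if some run of length $n$ contains every sink.

*Proof.* **Necessity.** A witness, with $t_0$ omitted, is such a run.

**Sufficiency.** If a transaction occurs in a run, each of its sources other than $t_0$ occurs earlier. By acyclicity, every transaction has a reads-from path to a sink. A run containing all sinks therefore contains all $n$ transactions. If its length is $n$, each occurs exactly once. Every read then returns the latest preceding write, so the run gives a witness. ∎

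**Theorem 12 (Fixed-parameter tractability).** For every fixed $d$, serializability is decidable in time $2^s n^{d+O(1)}\le 2^k n^{d+O(1)}$ and space $n^{d+O(1)}$.

*Proof.* For $X\subseteq Z$, let $R(X)$ count the runs of length $n$ that avoid $X$. Dynamic programming over the length and the $(n+1)^d$ states computes $R(X)$ in time $n^{d+O(1)}$, with integers of $O(n\log n)$ bits. By inclusion–exclusion, the number of runs of length $n$ containing every sink is
$$\sum_{X\subseteq Z}(-1)^{|X|}R(X).$$
Evaluate the terms one at a time and apply Lemma 11. ∎

### 4.2 Segments

Section 6 needs a version of Lemma 11 in which the run is divided into parts. A *configuration* is a pair $(i,\sigma)$ with $0\le i\le n$ and $\sigma$ a state. There are $M=(n+1)^{d+1}$ configurations. A *segment* from $(i,\sigma)$ to $(i',\sigma')$ is a sequence of $i'-i\ge0$ transactions that can be executed from $\sigma$ and ends in $\sigma'$.

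Fix $r\ge2$ and nonnegative integers $s_1,\dots,s_r\le s/r+1$ with sum $s$. Let $\mathcal F_j$ be the set of triples $(C,Y,C')$ such that $Y\subseteq Z$, $|Y|=s_j$, and some segment from $C$ to $C'$ contains every member of $Y$. For $j=1$, also require $C=(0,\sigma_0)$. For $j=r$, also require $C'$ to have first component $n$.

**Lemma 13 (Segments).** Let $d$ be fixed and $B=r(er)^{s/r}$.

1. The history is serializable if and only if there are triples $(C_{j-1},Y_j,C_j)\in\mathcal F_j$, for $j=1,\dots,r$, whose sets $Y_j$ cover $Z$. The sets cover $Z$ exactly when they are pairwise disjoint.
2. Each $\mathcal F_j$ has at most $BM^2$ members and can be listed in time $B^2M^{O(1)}$.

*Proof.* A witness can be divided into consecutive segments containing $s_1,\dots,s_r$ sinks. Conversely, segments for the triples concatenate to a run as in Lemma 11. Covering and disjointness are equivalent because the sizes sum to $s$.

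For the second statement, the binomial theorem gives
$$\binom{s}{s_j}\le r^{s_j}(1+1/r)^s\le B.$$
Each candidate triple is tested by inclusion–exclusion over the subsets of $Y$, in time $2^{s_j}M^{O(1)}\le BM^{O(1)}$. ∎

## 5 Hard Histories

This section encodes a string problem in histories of copy transactions. The problem is a variant of String Crafting [7] that permits gaps.

**Definition 14 (Packing).** An instance consists of a nonempty binary *text* $\tau$ of length $m$ and nonempty binary *patterns* $\pi_1,\dots,\pi_p$, all indexed from zero. A *packing* assigns integer offsets $a_j$ such that the intervals $[a_j,a_j+|\pi_j|)$ are disjoint subsets of $[0,m)$ and $\pi_j[i]\le\tau[a_j+i]$ for all $i,j$.

### 5.1 History Construction

We turn each string into a walk on the integers, whose positions we call *heights*. The text's walk starts at height $0$, and each pattern's walk starts at height $1$. Each bit contributes the following unit steps.

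| | Bit 0 | Bit 1 |
|---|---|---|
| Text | $+\,+\,+$ | $+\,-\,+\,+\,+$ |
| Pattern | $+\,+\,+$ | $+\,+\,-\,-\,+\,+\,+$ |

Every bit raises the height by three. The text's walk stays in $[0,3m]$ and never falls more than one below an earlier height.

The items are $c_0,c_1,c_2,u$, and we write $c_z$ for $c_{z\bmod3}$. A *step* from height $z$ to height $z'$ is the transaction $[c_z\to c_{z'}]$. A *chain* is a sequence of copy transactions in which the first reads from $t_0$ and each later one reads from its predecessor. The history consists of these chains:

- **The frame:** the steps of the text's walk, followed by $[c_0\to u]$.
- **Two guards:** $[u\to c_i]$ followed by $[c_i\to u]$, for $i=1,2$.
- **One job per pattern:** an *opening* $[u\to c_1]$, followed by the steps of the pattern's walk.

We call the transactions of $T$ that write $u$ the *closings*. The history has width $p+3$, and its size is linear in the total length of the strings.

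### 5.2 Correctness

**Theorem 15 (Simulation).** The history is serializable if and only if a packing exists. In every witness the jobs run one after another. The possible orders of the jobs are exactly the left-to-right orders of the patterns in packings.

*Proof.* **Sufficiency** (packing $\Rightarrow$ witness). Process the text from left to right. At the start of position $a$, the frame has height $3a$. If no pattern covers the position, execute the frame's steps for that bit.

If $\pi_j$ covers the position, first execute the opening of job $j$ in case $a=a_j$. Let $F$ be the frame's height and $J$ the job's height. Interleave their steps so that the pair $(F-3a,\ J+3a_j-3a)$ moves as follows.

| Text bit, pattern bit | Successive pairs |
|---|---|
| 0, 0 | (0,1), (0,2), (1,2), (1,3), (2,3), (2,4), (3,4) |
| 1, 0 | (0,1), (0,2), (1,2), (0,2), (1,2), (1,3), (2,3), (2,4), (3,4) |
| 1, 1 | (0,1), (0,2), (1,2), (1,3), (1,2), (0,2), (0,1), (0,2), (1,2), (1,3), (2,3), (2,4), (3,4) |

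The coordinates always differ by one or two. Hence neither chain writes the item that the other is about to read.

After the last position, all jobs have finished and the frame is about to read $c_0$. Execute the first transaction of each guard, and then the three closings. The guards write $c_1$ and $c_2$, and all reads of $u$ precede all closings. This order is a witness.

**Necessity** (witness $\Rightarrow$ packing). Fix a witness, and let $t_c$ be its first closing.

*Step 1: all jobs finish before $t_c$.* Every job and guard begins by reading $u$ from $t_0$, so by V-rule it starts before $t_c$. Just before $t_c$, the frame and the guards are unfinished. Their next reads give three distinct live versions of $c_0,c_1,c_2$. An unfinished job would give a fourth, contradicting Lemma 3.

From now on, consider only cuts before $t_c$. Call a job *active* if it has started and not finished, and call the frame active throughout. An active chain at height $z$ *holds* $c_z$, the item it reads next. By Lemma 3, different active chains hold different items. By V-rule, no chain writes an item held by another.

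*Step 2: jobs do not overlap.* Suppose two jobs are active at one cut. Together with the frame, they hold all three items $c_i$. The next transaction from these three chains precedes $t_c$ by Step 1, so it is a step. It writes an item $c_i$ other than the one its chain holds. Another chain holds that item, a contradiction.

*Step 3: each job has a fixed offset.* Consider the cuts from just after the opening of job $j$ to just after its last step. At each of them, the heights $F$ of the frame and $J$ of the job differ modulo three. At the last cut, this holds because the last step cannot write the item held by the frame.

Between consecutive cuts, $J-F$ changes by at most one, so it never passes a multiple of three. There is thus an integer $a_j$ such that, at all these cuts,
$$J+3a_j-F\in\{1,2\}.\tag{1}$$

*Step 4: the offsets form a packing.* Write $\ell=|\pi_j|$.

- **Range.** At the opening, $J=1$, so (1) gives $0\le F\le3a_j$. After the last step, $J=3\ell+1$, so $3(a_j+\ell)-1\le F\le3m$. Hence $a_j\ge0$ and $a_j+\ell\le m$.
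- **Disjointness and order.** Once job $j$ has finished, the frame's height remains at least $3(a_j+\ell)-2$. When a later job $j'$ opens, that height is at most $3a_{j'}$. Hence $a_{j'}\ge a_j+\ell$.
- **Bits.** If $\pi_j[i]=1$, the job is at height $3i+3$ and later at height $3i+1$. By (1), the frame's height is at least $3(a_j+i)+1$ at the first moment and at most $3(a_j+i)$ at the second. So the frame steps down from $3(a_j+i)+1$ to $3(a_j+i)$, which requires $\tau[a_j+i]=1$. ∎

### 5.3 Linking Jobs

A fifth item $y$ lets several jobs share one chain. To *link* a list of jobs, append $[c_1\to y]$ to each job except the last. Replace the opening of the next job by $[y\to c_1]$, reading from that appended transaction. Also add a third guard, $[u\to y]$ followed by $[y\to u]$.

**Lemma 16 (Linked jobs).** The resulting five-item history is serializable if and only if some packing places the linked patterns in the order of the list.

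*Proof.* **Sufficiency.** Use the order from Theorem 15. Execute each appended transaction immediately after its job's last step. Start the third guard after all jobs finish and before any closing. No write of $y$ then separates a read of $y$ from its source.

**Necessity.** Just before the first closing, the frame and the three guards give four live versions of $c_0,c_1,c_2,y$. Every other chain has started, so by Lemma 3 it has finished. This is Step 1. Steps 2–4 concern only the frame and each job between its opening and its last step, and they apply unchanged. C-rule forces the linked jobs to run in the listed order. ∎

### 5.4 Encoding Set Cover

We first pass from bits to letters. Give the letters of an alphabet distinct binary indices of a common length. Encode a letter as $110$, followed by $100$ for each zero and $010$ for each one of its index, in order. Encode an additional *blank* as the all-zero string of the same length.

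**Lemma 17 (Letters).** Suppose the text and a pattern encode words, and the pattern begins with a nonblank letter. The pattern fits at an offset within the text exactly when the offset is a letter boundary and each nonblank letter of the pattern lies on the same letter of the text.

*Proof.* In the text, $11$ occurs only at the start of a nonblank letter, which forces alignment. Nonblank codes are distinct and have the same positive number of ones. So a nonblank code fits only on itself, while a blank fits on every code. ∎

**Lemma 18 (Set Cover).** A Set Cover instance can be transformed in polynomial time into a history of copy transactions that is serializable exactly when a cover exists, and that has either

1. four items and width at most $\nu+\beta\lceil\log_2\mu\rceil+3$, or
2. five items and width at most $\nu+5$.

*Proof.* We may assume $\nu\ge1$ and $1\le\beta<\mu$, since other instances are trivial. The letters are the elements of the universe and a marker $\#$.

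The *window* of a set is the word of length $\nu+1$ consisting of $\#$, the elements of the set, and then blanks. The text will be a concatenation of windows. A *blocker of size $g$* is $\#$ followed by blanks, with total length $g(\nu+1)$. By Lemma 17, it fits on any $g$ consecutive whole windows and nowhere else. Each element of the universe also gets a one-letter pattern. These patterns can be placed exactly when the unblocked windows represent a cover.

*Four items.* Let $b=\lceil\log_2\mu\rceil$. Pad the family with empty sets and number the sets $0,\dots,2^b-1$. The text consists of $\beta$ *rounds*, each listing all $2^b$ windows in order. Take $\beta$ blockers of each size $1,2,4,\dots,2^{b-1}$.

In any packing, the blockers occupy $\beta(2^b-1)$ windows. Exactly $\beta$ windows remain, and they represent a cover. Conversely, assign one set of a cover to each round, repeating sets if necessary. To leave window $z$ of a round free, use one blocker of each size. Place to its left the blockers in the binary expansion of $z$, and place the others to its right.

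There are $\nu+\beta b$ patterns, so Theorem 15 gives the first statement.

*Five items.* List each of the $\mu$ windows once. Take $\mu-\beta$ blockers of size one and link their jobs. They can leave any $\beta$ windows free. They are identical, so prescribing their order loses no solution. Lemma 16 gives a history with $\nu$ element jobs, one linked chain, the frame and three guards. ∎

## 6 Limits of Improvement

We now combine the algorithms of Section 4 with the histories of Section 5. Lower bounds extend to larger $d$ by adding items that only $t_0$ writes.

### 6.1 Equivalence with Clique

**Theorem 19 (Four items).** Fix $d\ge4$. Serializability over $d$ items is NP-complete, even for copy transactions. Moreover, the following are equivalent:

1. $\mathrm{FPT}=\mathrm W[1]$.
2. Serializability over $d$ items is decidable in time $2^{o(k)}n^{O(1)}$.
3. Serializability of copy transactions over four items is decidable in time $2^{o(k)}n^{O(1)}$.

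*Proof.* A witness can be checked in polynomial time, so Lemma 18(1) gives NP-completeness. The implication (2) $\Rightarrow$ (3) is immediate.

**(1) $\Rightarrow$ (2).** For $r\ge2$, form a graph on the disjoint union of $\mathcal F_1,\dots,\mathcal F_r$. Join two triples when they belong to different families and their sets are disjoint. For consecutive families, also require the earlier triple to end at the configuration where the later one starts. By Lemma 13, the graph has an $r$-clique exactly when the history is serializable.

The graph has at most $rBM^2$ vertices. Building it and applying the assumed Clique algorithm takes time
$$f_1(r)\,(er)^{c_1s/r}\,n^{c_2},$$
where $f_1$ is computable and $c_1,c_2$ are independent of $r$. Given $q$, choose $r$ with $c_1\log_2(er)/r\le1/q$. The middle factor is then at most $2^{k/q}$.

**(3) $\Rightarrow$ (1).** Take a simple graph with $N$ vertices and an integer $r$ with $2\le r\le N$. Identify each vertex $v$ with a string of $\lceil\log_2N\rceil$ bits $v_a$. We build a Set Cover instance.

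The universe has a *tag* for each $i\in\{1,\dots,r\}$ and for each unordered pair $\{i,j\}$. It also has elements $(i,j,a,0)$ and $(i,j,a,1)$ for each ordered pair $i\ne j$ and each bit position $a$. There are two kinds of sets.

- **Vertex sets.** For each $i$ and vertex $v$, take tag $i$ and all elements $(i,j,a,v_a)$.
- **Edge sets.** For each $i<j$ and ordered pair $(v,w)$ of adjacent vertices, take tag $\{i,j\}$ and all elements $(i,j,a,1-v_a)$ and $(j,i,a,1-w_a)$.

The budget $\beta$ is the number of tags, so a cover chooses exactly one set per tag. Only the sets chosen for $i$ and for $\{i,j\}$ can cover $(i,j,a,0)$ and $(i,j,a,1)$, and each covers one of them. Both are covered exactly when the chosen vertex and the corresponding end of the chosen edge agree in bit $a$. Hence a cover exists exactly when the graph has an $r$-clique.

Here $\nu=O(r^2\log N)$, $\beta=O(r^2)$ and $\mu=N^{O(1)}$. Lemma 18(1) gives a history with $n=N^{O(1)}$ and $k\le c\,r^2\log_2N$, for an absolute integer constant $c$. Run the assumed algorithm with $q=c\,r^2$. Since $2^{k/q}\le N$, this decides Clique in time $f(c\,r^2)N^{O(1)}$. ∎

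### 6.2 Equivalence with Set Cover

Let $\gamma_d$ be the infimum of all $\gamma\ge1$ such that serializability over $d$ items is decidable in time $\gamma^kn^{O(1)}$. Let $\gamma_{\mathrm{SC}}$ be the corresponding infimum for solving Set Cover in time $\gamma^\nu(\nu+\mu)^{O(1)}$. In both definitions, the degree of the polynomial may depend on $\gamma$.

**Theorem 20 (Five items).** For every fixed $d\ge5$, $\gamma_d=\gamma_{\mathrm{SC}}$. This remains true when histories are restricted to copy transactions.

*Proof.* **Lower bound.** By Lemma 18(2), an algorithm with base $\gamma$ for histories of copy transactions solves Set Cover in time $\gamma^{\nu+5}(\nu+\mu)^{O(1)}$.

**Upper bound.** Suppose Set Cover has an algorithm with base $\gamma$, and fix $r\ge2$. Set $C_0=(0,\sigma_0)$ and try all $M^r$ choices of configurations $C_1,\dots,C_r$. For each choice, form the Set Cover instance with universe $Z\cup\{1,\dots,r\}$, budget $r$, and a set $Y\cup\{j\}$ for each triple $(C_{j-1},Y,C_j)\in\mathcal F_j$.

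A cover must use one set for each $j$. By Lemma 13, some instance has a cover exactly when the history is serializable. The total time is $\gamma^s(er)^{c's/r}n^{O(1)}$, where $c'$ is independent of $r$. Hence $\gamma_d\le\gamma\,(er)^{c'/r}$ for every $r$. Letting $r$ grow gives $\gamma_d\le\gamma$. ∎

### 6.3 Width and Sessions Compared

A *session order* partitions $T$ into sequences that a witness must respect. The search of Hoshino et al. accommodates session order by adding it to the forced relation. Theorem 12 has no such extension unless $\mathrm{FPT}=\mathrm W[2]$. Under the same assumption, its polynomial degree cannot be made independent of $d$.

**Proposition 21 (Sessions and unbounded items).**

1. With session order and four items, serializability is $\mathrm W[2]$-hard in the number of sessions.
2. Without session order, serializability is $\mathrm W[2]$-hard in $k+d$.

*Proof.* Shuffle Product asks whether a word $w$ is an interleaving of words $w_1,\dots,w_p$. It is $\mathrm W[2]$-hard with parameter $p$ [2]. We may assume the words are nonempty and $|w|=\sum_i|w_i|$.

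Encode $w$ as the text, and take a one-letter pattern for each position of each $w_i$. Form one session from the jobs of each $w_i$, in order, and one each from the frame and the two guards. By Theorem 15 and Lemma 17, a witness respecting these $p+3$ sessions exists exactly when $w$ is an interleaving.

For the second statement, replace the session of $w_i$ by a new item $y_i$. Each transaction of that session writes $y_i$ and reads it from its predecessor in the session, or from $t_0$ if it is first. The reads of $y_i$ satisfy both rules exactly when the session order is respected. The resulting history has $d=p+4$ and $k\le p+3$. ∎

## 7 Related Work

### 7.1 Serializability Checking

Papadimitriou [17] proved NP-completeness with an unbounded number of items. Biswas and Enea [3] gave a polynomial algorithm for a fixed number of sessions, and Hoshino et al. [11] did so for a fixed reads-from width. In both algorithms, the degree grows with the parameter.

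Mathur, Pavlogiannis and Viswanathan [15] proved $\mathrm W[1]$-hardness in the number of threads for a closely related realizability problem. Proposition 21 is in the same spirit and marks the limits of Theorem 12. Feasible Register Assignment, in which registers play the role of items, is hard for every level of the W-hierarchy in the number of registers [4].

### 7.2 Intervalizing Colored Graphs

This problem asks for one interval per vertex of a properly colored graph, such that adjacent vertices have intersecting intervals and equally colored vertices have disjoint ones. To obtain a history, use one item per color, one write-only transaction per vertex, and one read-only transaction per edge that reads from both its ends. The interval of a vertex corresponds to the stretch from its write to its last reader.

Bodlaender and de Fluiter [5] gave an $O(n^2)$ algorithm for three colors and proved NP-completeness for four; see also [1]. In the resulting histories, no transaction both reads and writes, and none writes several items. Theorem 9 removes these restrictions at the cost of a larger exponent. Describing a search state by a separator and a set of components, as in Lemma 5, is standard in this area [6].

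Our construction also draws on this literature. Forcing short paths to follow a long one, while an extra color keeps them attached, goes back to [5]. Bodlaender and van der Zanden [7] introduced String Crafting and used a fifth color to compare bits. In Section 5, backward steps carry the bits, so four items suffice. Blockers of binary sizes then keep the width small.

### 7.3 Exponential-Time Algorithms

The inclusion–exclusion argument in Theorem 12 follows Karp [13]. Grouping a solution into the vertices of a clique, and testing equality by complementary bits in Set Cover, are standard techniques. The analogue of the equivalence in Theorem 19 is known for Set Cover itself; see [18, Section 1.3] and the reference there.

The lower bounds of [7] assume the Exponential Time Hypothesis. Recent preprints refute that hypothesis [16] and the Set Cover Conjecture, which concerns sets of bounded size [8, 14]. Our proofs use neither those conjectures nor their refutations.

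## 8 Conclusion

For histories without session order, the cost of the reads-from width changes sharply between three and four data items. With three, serializability is polynomial at any width. With any larger fixed number, a factor $2^k$ suffices, and a subexponential factor is possible exactly when $\mathrm{FPT}=\mathrm W[1]$. From five items on, the optimal base is that of Set Cover.

The upper bound in Theorem 20 also gives $\gamma_4\le\gamma_{\mathrm{SC}}$, but we do not know whether equality holds. Other open directions are a practical algorithm for three items and a mechanization of these proofs on top of the Lean development of [11].
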